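# Sharp PPAD-Hardness Thresholds in α-Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In an $\alpha$-potential game, one function tracks every player's unilateral gains up to an error $\alpha$. The guarantees of efficient algorithms for these games contain a bias term that neither data nor iterations remove. We determine how much of this bias is computationally unavoidable. Consider explicitly given $m$-player games with KL regularization of weight $1/\eta$, and fix $\lambda=\eta\alpha$. Ascent on the potential reaches total exploitability $m\alpha\psi(\lambda)+\varepsilon$ in polynomial time, where

$$\psi(\lambda)=\frac1\lambda\log\frac{e^\lambda-1}{\lambda}-\frac1\lambda+\frac1{e^\lambda-1},\qquad \psi(\infty)=1 .$$

For every $\delta>0$ and every sufficiently large fixed $m$, we prove that reaching $(1-\delta)m\alpha\psi(\lambda)$ is PPAD-hard. For every fixed $m\ge2$, reaching an absolute constant fraction of this value is PPAD-hard. For unregularized well-supported equilibria, the threshold is exactly $\alpha$, already with two players. The hard instances have inverse-polynomial $\alpha$. The lower bounds also apply to polynomial-time offline learners with noiseless data and full coverage.

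## 1 Introduction

Computing a Nash equilibrium is PPAD-hard, even with two players (Daskalakis et al., 2009; Chen et al., 2009). The $\alpha$-potential framework offers a way around this obstacle. One approximates all incentives by a single function, optimizes that function, and accepts an equilibrium error governed by the quality $\alpha$ of the approximation (Candogan et al., 2013; Guo et al., 2023, 2024). Every finite game fits the framework for some $\alpha$. Its value therefore depends on whether a better algorithm could have avoided the accepted error.

The offline results of Chen and Zhang (2026) make this question concrete. Their first algorithm, ROPE, calls an exact equilibrium oracle, and its total exploitability is $\widetilde O(1/n)$ after $n$ samples. Their efficient algorithm, OPMD, comes with the guarantee $\widetilde O(1/n)+m\alpha$. For any $\alpha>0$, the second term eventually dominates. Can an efficient learner remove it, or at least halve it?

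There is a good reason to expect progress. With a fixed number of players, an arbitrary game with rewards in $[0,\alpha]$ can be solved to accuracy $\alpha/100$ in quasi-polynomial time (Lipton et al., 2003). An explicitly given potential game can be solved exactly by scanning a table. Up to strategically irrelevant terms, an $\alpha$-potential game is the sum of one game of each kind.

We show that the sum is much harder than either part. As the number of players grows, the best worst-case guarantee available in polynomial time is, to leading order, the one obtained by ignoring the non-potential part, unless PPAD has polynomial-time algorithms. Our contributions are as follows. All concern explicitly given games with a fixed number of players, and the hard instances have inverse-polynomial $\alpha$.

- **The Threshold for Total Exploitability.** Potential ascent attains $m\alpha\psi(\eta\alpha)+\varepsilon$ (Theorem 4.1). For each fixed $\eta\alpha$ and $\delta>0$, improving $m\alpha\psi(\eta\alpha)$ by the factor $1-\delta$ is PPAD-hard once $m$ is a large enough constant (Theorem 5.1).
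- **Two Players Suffice for Hardness.** For every $m\ge2$, the same threshold holds up to an absolute constant factor. For unregularized well-supported equilibria, it is exactly $\alpha$, even for a common-payoff game with a matching-pennies side bet (Theorem 5.2).
- **The Bias of Efficient Offline Learning.** In the contextual model of Chen and Zhang, where $\alpha$ is measured after averaging over contexts, their term $m\alpha$ is optimal as $m$ grows, including its leading constant. The obstruction is computational and persists when the data reveal the entire game (Corollaries 5.3 and 5.4).

## 2 Related Work

**Potential Games.** Monderer and Shapley (1996) developed the theory of potential games. Candogan et al. (2013) showed that learning dynamics in nearby games approach approximate equilibria. Guo et al. (2023, 2024) developed the $\alpha$-potential framework for dynamic games, and recent work learns a potential with small $\alpha$ (Kalanther et al., 2026; Chen and Maheshwari, 2026). Cen et al. (2022) analyzed entropy-regularized ascent for $\alpha=0$, and Chen and Zhang (2026) studied the regularized offline problem. These works give upper bounds. Our upper bounds are elementary refinements of the same ideas. The main contribution is the matching lower bound against all polynomial-time algorithms.

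**General-Sum Games.** Multiplying an arbitrary game by $\alpha$ produces an $\alpha$-potential game with zero potential. For two players with $N$ actions, this gives PPAD-hardness at accuracy $\alpha/\mathrm{poly}(N)$ (Chen et al., 2009). It also gives a conditional quasi-polynomial lower bound at a small constant multiple of $\alpha$ (Rubinstein, 2016). Scaling cannot give more at constant relative accuracy, because quasi-polynomial algorithms exist there (Lipton et al., 2003; Kontogiannis and Spirakis, 2010).

Deligkas et al. (2023) proved tight constants for two-action graphical games. Scaling their result gives the well-supported threshold $\alpha$ in that model. Their games have an unbounded number of players, and their error measure is the worst player's regret. We are not aware of earlier PPAD-hardness at any constant multiple of $\alpha$ for explicit games with a fixed number of players.

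**Ingredients of the Reduction.** We start from the hardness of quadratic min-max optimization, proved by Bernasconi et al. (2026) and concurrently by Anagnostides et al. (2026). We use two familiar devices: imitation through a squared-distance potential, as in Babichenko and Rubinstein (2021), and quadratic gadgets for piecewise-linear functions, as in Fearnley et al. (2024). The sawtooth in our main construction is modeled on ratchet potentials in physics (Reimann, 2002).

## 3 Preliminaries

### 3.1 Games and KL-Regularized Objectives

Player $i\in[m]$ has a finite action set $\mathcal A_i$, a reward $r_i:\prod_j\mathcal A_j\to[0,1]$, and a full-support reference policy $\pi_i^{\rm ref}$. Functions of joint actions extend to product policies by expectation. For $\eta\in(0,\infty]$, the regularized return is

$$J_i(\pi)=r_i(\pi)-\eta^{-1}\mathrm{KL}(\pi_i\|\pi_i^{\rm ref}).$$

The case $\eta=\infty$ is the unregularized game. Contexts are introduced in Section 5.2.

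### 3.2 The α-Potential Structure

For $\alpha\in(0,1]$, the game is *$\alpha$-potential* if some function $\Phi$ satisfies

$$\big|[r_i(a_i',a_{-i})-r_i(a)]-[\Phi(a_i',a_{-i})-\Phi(a)]\big|\le\alpha\quad\text{for all }i,a,a_i'. \tag{1}$$

Equivalently,

$$r_i(a)=\Phi(a)+e_i(a)+d_i(a_{-i}),\qquad 0\le e_i\le\alpha. \tag{2}$$

Changing one action at a time shows that $\max\Phi-\min\Phi\le2m$.

### 3.3 Total Exploitability and Well-Supported Equilibria

The regret of player $i$ and the total exploitability are

$$g_i(\pi)=\max_{\pi_i'}J_i(\pi_i',\pi_{-i})-J_i(\pi),\qquad \mathrm{Gap}(\pi)=\sum_i g_i(\pi).$$

In an unregularized game, $\pi$ is an *$\varepsilon$-Nash equilibrium* if every $g_i\le\varepsilon$. It is an *$\varepsilon$-well-supported equilibrium* if every action played with positive probability is within $\varepsilon$ of a best response.

### 3.4 Computational Model

The input consists of the rational reward tables, the reference policies and $\alpha$. The number of players $m$ and the parameter $\lambda=\eta\alpha$ are fixed, with $\lambda$ a positive rational or $\infty$. We use $1/\infty=0$. Exponentials and logarithms are evaluated to sufficient precision. All lower bounds hold with uniform reference policies and with $\Phi$ supplied as part of the input.

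## 4 Regularized Potential Ascent

### 4.1 The Algorithm

For $\eta<\infty$, let $\pi_i^\Phi(a_i)\propto\pi_i^{\rm ref}(a_i)\exp(\eta\Phi(a_i,\pi_{-i}))$ be player $i$'s regularized response to the potential.

> **Algorithm 1: Regularized Potential Ascent**
>
> **Input:** an $\alpha$-potential game and a tolerance $\kappa>0$.
> 1. Find $\Phi$ satisfying (1) by linear programming.
> 2. If $\eta=\infty$, return a joint action maximizing $\Phi$.
> 3. Set $\pi=\pi^{\rm ref}$.
> 4. While some $i$ has $\eta^{-1}\mathrm{KL}(\pi_i\|\pi_i^\Phi)>\kappa$, replace $\pi_i$ by $\pi_i^\Phi$.
>
> **Output:** $\pi$.

### 4.2 Approximation Guarantees

Write $\mathrm{kl}$ for the binary KL divergence and define

$$\psi(\lambda)=\sup_{p,q\in(0,1)}\Big\{p-q-\frac{\mathrm{kl}(p\|q)}{\lambda}\Big\}. \tag{3}$$

For finite $\lambda$, maximizing over $p$ gives $\lambda^{-1}\log(1+q(e^\lambda-1))-q$. The best $q$ is $1/\lambda-1/(e^\lambda-1)$, which yields the formula in the abstract. The quantity $e^{\lambda\psi(\lambda)}$ is the classical ratio of Specht (1960) at $e^\lambda$.

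Pinsker's inequality gives $\psi(\lambda)\le\min\{1,\lambda/8\}$. Moreover, $\psi>0$, $\psi(\lambda)\sim\lambda/8$ as $\lambda\to0$, and $\psi(\lambda)\to1$ as $\lambda\to\infty$.

**Theorem 4.1.** *In the model of Section 3.4, the following can be computed in time polynomial in the input size and $1/\varepsilon$:*

*(a) a product policy with $\mathrm{Gap}\le m\alpha\psi(\lambda)+\varepsilon$;*

*(b) when $\eta=\infty$, a pure $\alpha$-well-supported equilibrium;*

*(c) when $\eta=\infty$, a product policy with $\mathrm{Gap}\le(m-1)\alpha+\varepsilon$.*

The proof is in Appendix A.1. Parts (a) and (b) use Algorithm 1. Part (c) uses damped best responses and is related to Conitzer's (2009) guarantee for fictitious play.

## 5 Hardness Below the Threshold

### 5.1 Computational Lower Bounds

Our main result matches Theorem 4.1(a) for every value of $\lambda$.

**Theorem 5.1.** *For every $\lambda$ and $\delta\in(0,1)$, there is $m_0$ such that the following holds for every fixed $m\ge m_0$. Given an $m$-player $\alpha$-potential game with $\eta\alpha=\lambda$, it is PPAD-hard to find a product policy satisfying*

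$$\mathrm{Gap}(\pi)\le(1-\delta)\,m\alpha\psi(\lambda).$$

Some dependence of $m_0$ on $\delta$ is necessary: at $\lambda=\infty$, Theorem 4.1(c) solves instances with inverse-polynomial $\alpha$ whenever $m<1/\delta$. The next theorem covers all numbers of players.

**Theorem 5.2.** *Fix $m\ge2$.*

*(a) For every fixed $\delta\in(0,1)$, finding a $(1-\delta)\alpha$-well-supported equilibrium of an unregularized $\alpha$-potential game is PPAD-hard. For $m=2$, this holds for reward matrices $\Phi\pm\frac\alpha2\mathbf a\mathbf b^\top$, where $\mathbf a,\mathbf b$ have entries in $\{-1,1\}$.*

*(b) There is an absolute constant $c>0$ such that, for every fixed $\lambda$, finding a product policy with $\mathrm{Gap}\le c\,m\alpha\psi(\lambda)$ in an $\alpha$-potential game with $\eta\alpha=\lambda$ is PPAD-hard.*

In both theorems, $\alpha$ is inverse-polynomial in the size of the game. For unregularized Nash equilibria, constant $\alpha$ would put the problem within reach of the quasi-polynomial algorithm of Lipton et al. (2003).

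### 5.2 Consequences for Offline Learning

Chen and Zhang (2026) draw a context from a distribution $\rho$ and let rewards and policies depend on it. They impose the $\alpha$-potential inequality only on the $\rho$-averaged regularized returns, with a potential defined on policies. The gap is also averaged over contexts. This definition allows a large bias in a rare context, which removes the benefit of regularization.

**Corollary 5.3.** *In this contextual model, with explicit tables, $\mathrm{Gap}\le m\alpha+\varepsilon$ is attainable in time polynomial in the input size and $1/\varepsilon$. For every fixed $\lambda$ and $\delta\in(0,1)$, and every sufficiently large fixed $m$, attaining $(1-\delta)m\alpha$ is PPAD-hard with two contexts and $\eta\alpha=\lambda$.*

Now let the offline data consist of independent samples with uniform joint actions and noiseless rewards. Chen and Zhang's reference-anchored coverage condition holds with $C_{\rm uni}=\max_i|\mathcal A_i|$. On our instances, polynomially many samples reveal every reward with high probability.

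**Corollary 5.4.** *Unless PPAD has randomized polynomial-time algorithms, no learner using such data and running in time polynomial in the size of the game attains, with probability at least $2/3$ on every instance, any guarantee shown to be hard in Theorems 5.1–5.2 or Corollary 5.3.*

### 5.3 Proof Sketch of Theorem 5.1

**Reduction to One Number.** We first construct a hard two-player game that becomes a common-payoff game once one number, a linear statistic of the column player's policy, is frozen. Other players must supply this number to the row player. Rewarding accurate copying through the potential does not suffice. A strong reward distorts the column player's incentives, while a weak one loses to the pull of the row player's term.

**A Ratchet.** A few *counter* players store the number, and a *comparator* reports the direction in which it should move. Almost all other players are *workers*. A worker earns an extra $\alpha$ by predicting the counters' phase within a window of width $q$. A small sawtooth in the potential rewards the counters for advancing whenever the workers' success rate exceeds $q$. The sawtooth has many periods across the range of the stored number, so this small incentive outweighs the pull of the hard game.

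**The Sharp Constant.** If the stored number is wrong, the counters would gain a great deal by advancing unless the workers succeed at a rate of at most about $q$. A worker can instead succeed with probability about $p$ at KL cost $\mathrm{kl}(p\|q)$. The workers' average regret is therefore at least about $\alpha[p-q-\mathrm{kl}(p\|q)/\lambda]$. This is the expression in (3).

## 6 Conclusion

Unless PPAD is tractable, potential ascent has the optimal worst-case total exploitability to leading order in $m$, for every fixed $\eta\alpha$. Potential maximization is exactly optimal for unregularized well-supported equilibria at every $m\ge2$. The difference between oracle-based and efficient offline guarantees is thus a computational barrier.

The exact constant for total exploitability at small $m$, particularly $m=2$, remains open. Our hard instances also have $\eta$ at least polynomially large when rewards lie in $[0,1]$, so they do not address constant $\eta$.

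## References

- Anagnostides, I., Panageas, I., Sandholm, T., and Yan, J. (2026). The computational complexity of team zero-sum games. arXiv:2606.16139.
- Babichenko, Y. and Rubinstein, A. (2021). Settling the complexity of Nash equilibrium in congestion games. *STOC*.
- Bernasconi, M., Castiglioni, M., Celli, A., and Hollender, A. (2026). The complexity of min-max optimization for quadratic polynomials. arXiv:2606.17000.
- Candogan, O., Ozdaglar, A., and Parrilo, P. A. (2013). Dynamics in near-potential games. *Games and Economic Behavior*.
- Cen, S., Chen, F., and Chi, Y. (2022). Independent natural policy gradient methods for potential games: Finite-time global convergence with entropy regularization. arXiv:2204.05466.
- Chen, C. and Zhang, Y. (2026). Fast rates in α-potential games via regularized mirror descent. arXiv:2605.00268.
- Chen, X., Deng, X., and Teng, S.-H. (2009). Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*.
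- Chen, Y. and Maheshwari, C. (2026). Distributed learning of α-potential functions in strategic multi-agent systems. arXiv:2610.05516.
- Conitzer, V. (2009). Approximation guarantees for fictitious play. *Allerton*.
- Daskalakis, C., Goldberg, P. W., and Papadimitriou, C. H. (2009). The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*.
- Deligkas, A., Fearnley, J., Hollender, A., and Melissourgos, T. (2023). Tight inapproximability for graphical games. *AAAI*.
- Fearnley, J., Goldberg, P. W., Hollender, A., and Savani, R. (2024). The complexity of computing KKT solutions of quadratic programs. *STOC*.
- Guo, X., Li, X., Maheshwari, C., Sastry, S., and Wu, M. (2023). Markov α-potential games. arXiv:2305.12553.
- Guo, X., Li, X., and Zhang, Y. (2024). An α-potential game framework for N-player dynamic games. arXiv:2403.16962.
- Kalanther, A., Bharvirkar, S., Sastry, S., and Maheshwari, C. (2026). NePPO: Near-potential policy optimization for general-sum multi-agent reinforcement learning. arXiv:2603.06977.
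- Kontogiannis, S. and Spirakis, P. (2010). Well supported approximate equilibria in bimatrix games. *Algorithmica*.
- Lipton, R., Markakis, E., and Mehta, A. (2003). Playing large games using simple strategies. *EC*.
- Monderer, D. and Shapley, L. S. (1996). Potential games. *Games and Economic Behavior*.
- Reimann, P. (2002). Brownian motors: Noisy transport far from equilibrium. *Physics Reports*.
- Rubinstein, A. (2016). Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*.
- Specht, W. (1960). Zur Theorie der elementaren Mittel. *Mathematische Zeitschrift*.

## A Proof

Section A.1 proves the upper bounds. Sections A.2 and A.3 construct the hard two-player game, using notation local to those sections. Section A.4 collects tools for bounding deviations. Sections A.5–A.7 prove the lower bounds and their corollaries.

### A.1 Upper Bounds

**Parts (a) and (b) of Theorem 4.1.** For $\eta=\infty$, both follow by applying (1) at a maximizer of $\Phi$.

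Let $\eta<\infty$. An update raises $\Phi(\pi)-\eta^{-1}\sum_j\mathrm{KL}(\pi_j\|\pi_j^{\rm ref})$ by exactly $\eta^{-1}\mathrm{KL}(\pi_i\|\pi_i^\Phi)$. Hence there are at most $2m/\kappa$ updates. At termination, (2) shows that a deviation $\pi_i'$ gains

$$\eta^{-1}\big[\mathrm{KL}(\pi_i\|\pi_i^\Phi)-\mathrm{KL}(\pi_i'\|\pi_i^\Phi)\big]+e_i(\pi_i',\pi_{-i})-e_i(\pi).$$

Put $p=e_i(\pi_i',\pi_{-i})/\alpha$ and $q=e_i(\pi_i^\Phi,\pi_{-i})/\alpha$. Data processing gives $\mathrm{KL}(\pi_i'\|\pi_i^\Phi)\ge\mathrm{kl}(p\|q)$. Pinsker's inequality gives $\alpha q-e_i(\pi)\le\alpha\sqrt{\eta\kappa/2}$. Thus

$$g_i\le\alpha\psi(\lambda)+\kappa+\sqrt{\lambda\alpha\kappa/2},$$

and it suffices to take $\kappa$ polynomially small in $\varepsilon/m$.

**Part (c).** In each round, let $b_i$ be a best response to $\pi_{-i}$, and simultaneously update $\pi_i\leftarrow(1-\gamma)\pi_i+\gamma b_i$. Define

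$$\Psi=\Phi+\frac1m\sum_ie_i,\qquad D_jf=f(b_j,\pi_{-j})-f(\pi).$$

Since $\mathrm{Gap}(\pi)=\sum_i(D_i\Phi+D_ie_i)$,

$$\mathrm{Gap}(\pi)-\sum_jD_j\Psi=\frac1m\sum_i\sum_{j\ne i}\big[e_i(b_i,\pi_{-i})-e_i(b_j,\pi_{-j})\big]\le(m-1)\alpha.$$

The range of $\Psi$ has length at most $3m$. By multilinearity, one round changes $\Psi$ by $\gamma\sum_jD_j\Psi+O(m^3\gamma^2)$. The average gap over $T$ rounds is therefore at most

$$(m-1)\alpha+\frac{3m}{\gamma T}+O(m^3\gamma).$$

Choose $\gamma$ and then $T$ to make the last two terms sum to at most $\varepsilon$, and return the best iterate. ∎

### A.2 From Min-Max Optimization to a Nearly Symmetric Field

For a vector field $F$ on a box $\prod_jI_j$, call a point $z$ of the box an *$\varepsilon$-solution* if $F_j(z)(z_j'-z_j)\le\varepsilon$ for all $j$ and $z_j'\in I_j$. Write $\mathrm{clip}$ for coordinatewise projection onto $[0,1]$. We use one external hardness result.

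**Theorem A.1** (Bernasconi et al., 2026, Theorem 4.1). *Given a quadratic polynomial $f(\xi,\zeta)$ with coefficients in $[-1,1]$, it is PPAD-hard to find an $\varepsilon$-solution of $(-\nabla_\xi f,\nabla_\zeta f)$ on $[0,1]^d\times[0,1]^d$, for some $\varepsilon=1/\mathrm{poly}(d)$.*

**Lemma A.2.** *It is PPAD-hard, for inverse-polynomial $\varepsilon$, to find an $\varepsilon$-solution on $[0,1]^D$ of*

$$F(z)=Sz+c+\tau z_b\mathbf e_a,$$

*where $S$ is symmetric, $a,b\in[D]$, and $\sum_l|S_{kl}|+|c_k|+|\tau|\le1$ for all $k$.*

*Proof.* Take an instance $(f,\varepsilon)$ of Theorem A.1. After adding unused variables, assume that $f$ does not depend on $\xi_1$.

*Step 1: Construction.* Put $R=7d$ and $\nu_j=2d-j$ for $0\le j\le2d$. Introduce variables $z_1,\dots,z_{2d}\in[-R,R]$, and write $x_k=z_{2k-1}$ and $y_k=z_{2k}$. Define the bidiagonal matrix $W$ by

$$x^\top Wy=\sum_{j=1}^{2d-1}\nu_jz_jz_{j+1}.$$

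Set $t=x+Wy$, so $\|t\|_\infty\le5dR$. With further variables $s^\pm\in[0,5dR]^d$ and $\zeta\in[0,1]^d$, let

$$\Psi=-\tfrac12\|x-Wy\|^2+\langle s^+,t-\mathbf1\rangle-\langle s^-,t\rangle-\tfrac12\|s^+\|^2-\tfrac12\|s^-\|^2+\kappa f(t,\zeta).$$

Let $F$ be $\nabla\Psi$ with $-2\nu_0z_{2d}$ added to its $z_1$-coordinate. Let $G=\mathrm{poly}(d)$ bound $\|\nabla f(t,\zeta)\|_\infty$ on this box, and take $0<\kappa\le1/(2G)$.

Consider an $\varepsilon'$-solution with $\varepsilon'\le1/16$, and put $\xi=\mathrm{clip}(t)$. Testing $s_k^+$ against $(t_k-1)_+$ and $s_k^-$ against $(-t_k)_+$ shows that each is within $\sqrt{\varepsilon'}$ of that value. Since $(t-\mathbf1)_+-(-t)_+=t-\xi$, the vector

$$E=s^+-s^--t+\kappa\nabla_\xi f(t,\zeta)$$

satisfies

$$\|E+\xi-\kappa\nabla_\xi f(t,\zeta)\|_\infty\le2\sqrt{\varepsilon'},\qquad\|E\|_\infty\le2. \tag{4}$$

Differentiation gives $\nabla_x\Psi=2Wy+E$ and $\nabla_y\Psi=W^\top(2x+E)$.

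*Step 2: No $z_j$ is near the boundary.* Set $z_0=-z_{2d}$ and $z_{2d+1}=0$. Then

$$|F_{z_j}-2\nu_{j-1}z_{j-1}-2\nu_jz_{j+1}|\le8d.$$

If $z_{j-1}\ge R-1$, then $F_{z_j}\ge2R-12d\ge1$, which forces $z_j\ge R-1$. Likewise, $z_{j-1}\le-(R-1)$ forces $z_j\le-(R-1)$.

If some $|z_j|\ge R-1$, its sign therefore propagates to $z_{2d}$. The opposite sign then propagates from $z_0$ to $z_{2d}$, a contradiction. Hence every $|z_j|<R-1$, and so every $|F_{z_j}|\le\varepsilon'$.

*Step 3: Decoding.* For any vector $g$, we have $(W^\top g)_k=\nu_{2k-1}g_k+\nu_{2k}g_{k+1}$, where $\nu_{2k-1}\ge\max\{1,\nu_{2k}\}$ and $\nu_{2d}=0$. Back substitution gives $\|2x+E\|_\infty\le d\varepsilon'$. For $k\ge2$, we also have $|(2Wy+E)_k|\le\varepsilon'$. Adding these bounds gives $|t_k+E_k|\le d\varepsilon'$. By (4),

$$|t_k-\xi_k+\kappa\,\partial_{\xi_k}f(t,\zeta)|\le\mu:=d\varepsilon'+2\sqrt{\varepsilon'}\qquad(k\ge2).$$

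In particular, $|t_k-\xi_k|\le\kappa G+\mu$.

Projection gives $(t_k-\xi_k)(\xi_k'-\xi_k)\le0$ for all $\xi_k'\in[0,1]$. Together with the solution condition for $\zeta$, this yields

$$-\partial_{\xi_k}f(t,\zeta)(\xi_k'-\xi_k)\le\mu/\kappa,\qquad \partial_{\zeta_k}f(t,\zeta)(\zeta_k'-\zeta_k)\le\varepsilon'/\kappa.$$

The first inequality is trivial for $k=1$. Replacing $t$ by $\xi$ changes each derivative by at most $2d(\kappa G+\mu)$. Choosing $\kappa$ and then $\varepsilon'$ inverse-polynomially small makes $(\xi,\zeta)$ an $\varepsilon$-solution of the original instance.

Finally, map each interval affinely onto $[0,1]$ and multiply the corresponding coordinate of $F$ by the interval's length. This preserves the solutions and the form of $F$. Dividing $F$ and $\varepsilon'$ by a polynomial gives the normalization. ∎

### A.3 The Core Game

**Lemma A.3.** *Given a matrix $B$ and a vector $u$ with entries in $[-1,1]$, a vector $v$ with entries in $[0,1]$, and $1/\varepsilon$ in unary, it is PPAD-hard to find a $3\varepsilon$-Nash equilibrium of $(B+uv^\top,B)$.*

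*Proof.* Take an instance of Lemma A.2 with accuracy $\varepsilon_0$. Put

$$N=2D+2,\quad K=\lceil4/\varepsilon_0\rceil,\quad\varrho=1-1/N,\quad w_j=\varrho^{-j}\in[1,4]\quad(0\le j\le N).$$

Let $1/\gamma$ be an integer that is a sufficiently large polynomial in $N$ and $K$. In this proof, $O(\cdot)$ hides polynomials in $N$ and $K$ that do not depend on $\gamma$.

*Step 1: Construction.* Actions are divided into blocks $1,\dots,N$. Odd blocks belong to the row player and even blocks to the column player. Blocks $1$ and $N$ each contain one action, with indicator vectors $\mathbf e_1$ and $\mathbf e_N$. For $k\in[D]$, block $2k+1$ contains the actions $(k,X)$ and block $2k$ contains the actions $(k,Y)$, where $X,Y\in\gamma\mathbb Z\cap[0,1]$.

Let $C$ have entry $w_j$ between blocks $j$ and $j+1$ for $1\le j<N$, entry $1$ between blocks $1$ and $N$, and zeros elsewhere. Define $P,U,V$ to vanish on the two singleton actions, and otherwise set

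$$P_{(k,X),(l,Y)}=\frac{w_{2k+1}w_{2l}}2\Big(S_{kl}XY+\mathbf1[k=l]\big(c_k(X+Y)-K(X-Y)^2\big)\Big),$$

$$U_{(k,X)}=w_{2k+1}\tau X\,\mathbf1[k=a],\qquad V_{(l,Y)}=w_{2l}Y\,\mathbf1[l=b].$$

With $\beta=w_N-1$, the row and column rewards are

$$A=C+\beta\mathbf e_1\mathbf e_N^\top+\gamma\mathbf e_1V^\top+\gamma^2(P+UV^\top),\qquad B=C-\beta\gamma U\mathbf e_N^\top+\gamma^2P.$$

Their difference factors as

$$A-B=(\mathbf e_1+\gamma U)(\beta\mathbf e_N+\gamma V)^\top.$$

Dividing both matrices and the second factor by $5$ gives the required ranges. We decode a $\gamma^3$-well-supported equilibrium of the unscaled game.

*Step 2: Every block is played.* Let $p_j$ be the probability of block $j$. Let $\mu_{\rm r},\mu_{\rm c}$ be the players' best-response payoffs. Each player has a block of probability at least $2/N$, so $\mu_{\rm r},\mu_{\rm c}\in[1/N,5]$. Set $q_j=w_jp_j/\mu_{\rm r}$ for even $j$ and $q_j=w_jp_j/\mu_{\rm c}$ for odd $j$.

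The payoff of any action in block $j$, divided by its owner's best-response payoff, is

$$H_j+O(\gamma),\qquad H_j=q_{j-1}+\varrho q_{j+1}.$$

Indices are cyclic. The formula includes $j=1$ and $j=N$, because at the corner the row player receives $w_N$ and the column player receives $1=\varrho w_1$.

Thus, for some $\iota=O(\gamma)$, every $H_j\le1+\iota$, and $H_j\ge1-\iota$ whenever $p_j>0$. Since $q_{j+1}\le H_{j+2}$,

$$p_j>0\ \Longrightarrow\ q_{j-1}\ge1-\iota-\varrho(1+\iota)\ge1/N-2\iota>0.$$

So every block is played, and every $|H_j-1|\le\iota$. With $q^*=1/(1+\varrho)$, it follows that $\max_j|q_j-q^*|\le\iota+\varrho\max_j|q_j-q^*|$. Hence $q_j=q^*+O(\gamma)$.

*Step 3: Play within a block.* Let $\bar X_k,\bar Y_k$ be the conditional means in blocks $2k+1$ and $2k$. Put

$$g=\tfrac12(S\bar Y+c)+\tau\bar Y_b\mathbf e_a,\qquad g'=\tfrac12(S\bar X+c).$$

Up to a term independent of $X$, the payoff of $(k,X)$ is

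$$\gamma^2w_{2k+1}\mu_{\rm r}q^*\big[g_kX-\tfrac K2(X-\bar Y_k)^2+O(\gamma)\big].$$

Every played $X$ therefore maximizes this strongly concave quadratic over $[0,1]$ up to $O(\gamma)$. Since $S$ is symmetric, the same argument applies to the column player with $g'$. We obtain

$$\bar X=\mathrm{clip}(\bar Y+g/K)+O(\sqrt\gamma),\qquad\bar Y=\mathrm{clip}(\bar X+g'/K)+O(\sqrt\gamma). \tag{5}$$

As $\|g\|_\infty,\|g'\|_\infty\le1$, we have $\|\bar X-\bar Y\|_\infty\le2/K$. Hence $\|g+g'-F(\bar Y)\|_\infty\le1/K$.

Suppose $F_k(\bar Y)(1-\bar Y_k)>\varepsilon_0$. Both factors are at most $1$, so both exceed $\varepsilon_0$. In coordinate $k$, neither argument of $\mathrm{clip}$ in (5) then exceeds $1$, so clipping does not decrease them. Adding the two relations gives $g_k+g_k'\le O(\sqrt\gamma)$. This contradicts $g_k+g_k'\ge3\varepsilon_0/4$. The case $-F_k(\bar Y)\bar Y_k>\varepsilon_0$ is symmetric. Thus $\bar Y$ is an $\varepsilon_0$-solution.

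*Step 4: Approximate equilibria suffice.* In an $\varepsilon'$-Nash equilibrium of the scaled game, actions that are more than $\sqrt{\varepsilon'}$ suboptimal have total probability at most $\sqrt{\varepsilon'}$ for each player. Deleting them and renormalizing gives a $9\sqrt{\varepsilon'}$-well-supported equilibrium. An inverse-polynomial $\varepsilon'$ therefore suffices. ∎

### A.4 Deviations and Decoding

Fix an instance $(B,u,v,\varepsilon)$ of Lemma A.3, called the *core game*. Decreasing $\varepsilon$ if necessary, assume that $1/\varepsilon$ is an even integer larger than both players' numbers of actions and any required constant. Set

$$\alpha=\varepsilon^3,\qquad\eta=\lambda/\alpha,\qquad\Lambda=\varepsilon^{-4}.$$

The notation $o(\cdot)$ refers to $\varepsilon\to0$ with $\lambda,\delta,m$ and the constants chosen from them fixed. It is uniform over core games and policies. All reference policies are uniform.

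The games below have polynomial size and polynomially bounded rewards. A common affine rescaling puts the rewards in $[0,1]$. Scaling $\alpha$ and $1/\eta$ by the same factor preserves $\lambda$ and $\mathrm{Gap}/\alpha$, so we work with unscaled rewards.

**Lemma A.4 (Deviation by a map).** *Let a player have regret $g$, random action $a$, and expected reward function $\bar r$ against the others. For every map $T$ of its action set into itself,*

$$\mathbb E[\bar r(Ta)-\bar r(a)]\le g+\eta^{-1}\mathbb E\log|T^{-1}(Ta)|.$$

*Proof.* Playing $Ta$ increases the KL divergence from the uniform policy by $H(a)-H(Ta)=H(a\mid Ta)$. This is at most $\mathbb E\log|T^{-1}(Ta)|$. ∎

**Lemma A.5 (Concentration).** *Suppose one coordinate $\theta$ of a player's action ranges over the points in $[0,\Lambda]$ of a translate of $h\mathbb Z$. Suppose its expected reward is $-K(\theta-c)^2$ plus a function that is $F$-Lipschitz in $\theta$, where $c\in[0,\Lambda]$. If its regret is $g$, then*

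$$\mathbb E(\theta-c)^2\le\frac{3(g+2/\eta)}K+24h^2+\frac{F^2}{K^2}.$$

*Proof.* Move $\theta$ to an available point nearest to $(\theta+c)/2$, leaving other coordinates unchanged. The rounding error is at most $h$ and the midpoints have spacing $h/2$, so this map is at most five-to-one.

Put $d=|\theta-c|$ and $b=d/2+h$. Both the length of the move and the new distance from $c$ are at most $b$. Using $Fb\le Kb^2+F^2/(4K)$ and $b^2\le d^2/3+4h^2$, the gain is at least

$$Kd^2-Kb^2-Fb\ge Kd^2/3-8Kh^2-F^2/(4K).$$

Apply Lemma A.4 and $\log5<2$. ∎

Both constructions contain a core row $s$, a core column $t$, a sign $\sigma\in\{-1,1\}$, and a number $\hat v\in[0,1]$ computed from other coordinates. They share the term

$$\Phi_0=B_{st}+u_s\hat v+\varepsilon\sigma(v_t-\hat v).$$

They also share two properties:

- The players who determine $(s,\sigma)$ are distinct from those who determine $(t,\hat v)$.
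- Every reward is $\Phi_0$ plus a term that does not involve $s,t$ and changes by at most $m\alpha$ when $\sigma$ is flipped.

**Lemma A.6 (Decoding).** *In such a game, suppose $\mathrm{Gap}(\pi)\le m\alpha$. Let $x,y$ be the laws of $s,t$, and put $\Delta=v^\top y-\mathbb E\hat v$.*

*(i) If $|\Delta|\le\varepsilon$, then $(x,y)$ is a $3\varepsilon$-Nash equilibrium of the core game.*

*(ii) If $|\Delta|>\varepsilon$ and $\sigma_0=\mathrm{sgn}\,\Delta$, then $\Pr(\sigma\ne\sigma_0)=o(1)$.*

*Proof.* The parts of the expected rewards that depend on $s$ and on $t$ are $(By)_s+u_s\mathbb E\hat v$ and $(x^\top B)_t+\varepsilon v_t\mathbb E\sigma$. In case (i), each is within $\varepsilon$ of the corresponding core payoff. Overwriting $s$ or $t$ by a fixed action and applying Lemma A.4 bounds each core regret by

$$2\varepsilon+m\alpha+\eta^{-1}\log(1/\varepsilon)\le3\varepsilon.$$

In case (ii), overwrite $\sigma$ by $\sigma_0$. This gives

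$$(2\varepsilon^2-m\alpha)\Pr(\sigma\ne\sigma_0)\le m\alpha+\eta^{-1},$$

and the claim follows from $\alpha=\varepsilon^3$. ∎

### A.5 Closing the Bound: Proof of Theorem 5.1

**Constants.** Write $\psi=\psi(\lambda)$. Choose a rational $\beta\in(0,\delta\psi/8]$ and rationals $p,q\in(0,1)$ with

$$p-q-\mathrm{kl}(p\|q)/\lambda\ge\psi-\beta. \tag{6}$$

Choose a multiple $\ell$ of the denominator of $q$ such that

$$\ell\ge\beta^{-2},\qquad\sqrt{(28+6/\lambda)/\ell}+\ell^{-4}\le\beta q/2. \tag{7}$$

Set $h=\ell^{-4}$, $k=\ell^5$ and $m_0=\lceil(k+3)/\beta\rceil$. For $m\ge m_0$, put $K=\ell^3m\alpha$.

**Players.** Two players choose $s$ and $t$, and a comparator chooses $\sigma$. There are $k$ counters, with actions $\theta_j\in h\mathbb Z\cap[0,\Lambda]$. The remaining $M=m-k-3\ge(1-\beta)m$ players are workers, with actions $z_w\in h\mathbb Z\cap[0,1)$. Put

$$\Theta=\sum_j\theta_j,\qquad\hat v=\frac{\Theta}{k\Lambda}.$$

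**Rewards.** Define the window and the sawtooth by

$$\chi(x)=\mathbf1[x\bmod1\in[0,q)],\qquad\omega(x)=\int_0^x(\chi(y)-q)\,dy.$$

The function $\omega$ is $1$-periodic and $1$-Lipschitz, with values in $[0,1/4]$. Since $q\in h\mathbb Z$,

$$\omega(x+h)-\omega(x)=h(\chi(x)-q)\qquad(x\in h\mathbb Z). \tag{8}$$

The potential is

$$\Phi=\Phi_0-\frac K{k-1}\sum_{j<l}(\theta_j-\theta_l)^2+\beta\alpha\sum_w\omega(\sigma\Theta-z_w).$$

Worker $w$ receives $\Phi+\alpha\chi(\sigma\Theta-z_w)$. Every other player receives $\Phi$. By (2), the game is $\alpha$-potential. Its tables have polynomial size because $m$ is fixed.

Let $\mathrm{Gap}(\pi)\le(1-\delta)m\alpha\psi$. By Lemma A.6, it suffices to prove $|\Delta|\le\varepsilon$. Suppose otherwise, and put $\sigma_0=\mathrm{sgn}\,\Delta$. Then $\Pr(\sigma\ne\sigma_0)=o(1)$.

**Step 1: The counters are predictable.** Let $c_j=\frac1{k-1}\sum_{l\ne j}\mathbb E\theta_l$. Counter $j$'s expected reward is $-K(\theta_j-c_j)^2$ plus a function with Lipschitz constant at most $\beta m\alpha+2/\Lambda\le m\alpha$. Summing Lemma A.5 over the counters and using $k\le m$ gives

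$$\sum_j\mathbb E(\theta_j-c_j)^2\le\frac3{\ell^3}+\frac6{\lambda\ell^3}+\frac{24}{\ell^3}+\frac1\ell\le\frac{28+6/\lambda}\ell\le1. \tag{9}$$

By independence, the left side is at least $\mathrm{Var}\,\Theta$. Let $\Theta_0\in h\mathbb Z$ be nearest to $\mathbb E\Theta$. By (7),

$$\mathbb E|\Theta-\Theta_0|\le\beta q/2. \tag{10}$$

**Step 2: The workers succeed more often than chance.** Let $p_w=\mathbb E\chi(\sigma\Theta-z_w)$. The set

$$Z=\{z:\chi(\sigma_0\Theta_0-z)=1\}$$

is a cyclic interval containing a fraction $q$ of a worker's actions. Consider the deviation that puts mass $p$ uniformly on $Z$ and mass $1-p$ uniformly on its complement. Its KL divergence from the reference is $\mathrm{kl}(p\|q)$.

When $\sigma=\sigma_0$, at most a fraction $|\Theta-\Theta_0|/q$ of $Z$ misses the bonus. By (10), the deviation earns the bonus with probability at least $p-\beta/2-o(1)\ge p-\beta$. It lowers the potential by at most $\beta\alpha$. The worker's current KL cost is nonnegative, so (6) gives

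$$g_w/\alpha\ge p-p_w-2\beta-\mathrm{kl}(p\|q)/\lambda\ge\psi-3\beta-(p_w-q).$$

Sum over the workers. Using $(1-\beta)m\le M\le m$ and $\psi\le1$,

$$\sum_w(p_w-q)\ge M(\psi-3\beta)-(1-\delta)m\psi\ge m(\delta\psi-4\beta)\ge4\beta m. \tag{11}$$

**Step 3: The counters have room to move.** Let $\theta^*=\Lambda$ if $\sigma_0=1$, and $\theta^*=0$ otherwise. Since $v^\top y\in[0,1]$ and $|\Delta|>\varepsilon$, we have $|\theta^*-\mathbb E\Theta/k|>\varepsilon\Lambda$. Also,

$$\mathbb E\Theta/k=c_j+(\mathbb E\theta_j-c_j)/k.$$

Thus (9) gives $|\theta^*-c_j|\ge\varepsilon\Lambda-1$, which tends to infinity. Markov's inequality and (9) imply

$$\Pr(|\theta_j-\theta^*|\le h)=o(1). \tag{12}$$

**Step 4: The counters gain too much by moving.** Let counter $j$ add $\sigma_0h$ to its action, except at $\theta^*$, where it stays. We account for each part of its return.

- The map is one-to-one except on the two points in (12). The added regularization cost is therefore $o(\alpha)$.
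- The term $\Phi_0$ changes by at most $2/\Lambda=o(\alpha)$.
- The quadratic term gains at least $-2K\sigma_0h(\mathbb E\theta_j-c_j)-Kh^2$ in expectation. At $\theta^*$, its actual change is zero, while the pointwise expression $-2K\sigma_0h(\theta^*-c_j)-Kh^2$ is negative.
- Except with probability $o(1)$, the quantity $\sigma\Theta$ increases by exactly $h$. By (8) and (11), the sawtooth term gains at least
$$\beta\alpha h\sum_w(p_w-q)-o(\alpha)\ge4\beta^2hm\alpha-o(\alpha).$$

Sum these unilateral gains over $j$. The linear terms cancel because $\sum_j(\mathbb E\theta_j-c_j)=0$. Since $kh=\ell$ and $kKh^2=m\alpha$,

$$\mathrm{Gap}(\pi)\ge(4\beta^2\ell-1)m\alpha-o(\alpha)\ge3m\alpha-o(\alpha).$$

This contradicts $\mathrm{Gap}(\pi)\le m\alpha$. Hence $|\Delta|\le\varepsilon$, and the laws of $s,t$ solve the core game. ∎

### A.6 Closing the Bound: Proof of Theorem 5.2

First let $m=2$. The row player chooses $(s,\sigma,\theta)$, where $\theta$ is an even integer in $[0,\Lambda]$. The column player chooses $(t,\theta')$, where $\theta'$ is an odd integer in $[0,\Lambda]$. Call $\theta,\theta'$ the *positions*, and put $\hat v=\theta'/\Lambda$.

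Let $\mathrm{tri}$ be the odd, $4$-periodic function equal to $x$ on $[-1,1]$ and to $2-x$ on $[1,3]$. For parameters $K,L$, define

$$\Phi=\Phi_0-K(\theta-\theta')^2,$$

$$r_1=\Phi+\frac\alpha2\sigma\,\mathrm{tri}\Big(\frac{\theta-\theta'}L\Big),\qquad r_2=\Phi+\frac\alpha2\sigma\,\mathrm{tri}\Big(\frac{\theta'-\theta}L\Big).$$

Each side bet lies in an interval of length $\alpha$, so the game is $\alpha$-potential. In both parts below, the policy has gap at most $2\alpha$. By Lemma A.6, it suffices to rule out $|\Delta|>\varepsilon$. We treat $\Delta>\varepsilon$, which gives $\mathbb E\theta'<(1-\varepsilon)\Lambda$. The other case follows by reversing the sign $\sigma$ and the direction of every move.

**Part (a).** Take $\eta=\infty$, $L=1$ and $K=\alpha/4$. The side bet has the stated form because

$$\sigma\,\mathrm{tri}(\theta-\theta')=\big[\sigma(-1)^{\theta/2}\big]\big[(-1)^{(\theta'+1)/2}\big].$$

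Consider a $(1-\delta)\alpha$-well-supported equilibrium. Changing $\sigma$ from $-1$ to $1$ gains at least $2\varepsilon^2-\alpha>\alpha$. Thus every played row action has $\sigma=1$.

Let $b$ be the lowest position played by either player. Since $b\le\mathbb E\theta'$, its owner can move it to $b+2$. By parity, every position played by the opponent is either $b+1$ or at least $b+3$.

- Against $b+1$, the quadratic term is unchanged and the side bet increases by $\alpha$.
- Against a position at least $b+3$, the quadratic term increases by at least $8K=2\alpha$, and the side bet decreases by at most $\alpha$.

The term $\Phi_0$ changes by at most $4/\Lambda$. The move therefore gains at least $\alpha-4/\Lambda>(1-\delta)\alpha$, a contradiction. For $m>2$, add players with one action each.

**Part (b).** Take $L=\lceil10^5(1+1/\lambda)\rceil$ and $K=\alpha/(8L)$. Suppose $\mathrm{Gap}(\pi)\le\alpha/(2L)$.

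Apply Lemma A.5 to each player, with $h=2$, with $c$ equal to the opponent's mean position, and with $F=\alpha/(2L)+2/\Lambda\le8K$. Both $\mathbb E(\theta-\mathbb E\theta')^2$ and $\mathbb E(\theta'-\mathbb E\theta)^2$ are at most

$$24L(1+2/\lambda)+160\le L^2/500.$$

Hence $\mathbb E(\theta-\theta')^2\le L^2/250$, and $\Pr(|\theta-\theta'|>L/2)\le1/50$. Both positions also have bounded second moment about $\mathbb E\theta'<(1-\varepsilon)\Lambda$. Each therefore takes one of its two highest values with probability $o(1)$.

Let each player unilaterally add $2$ to its position whenever possible. As in Step 4 above, the added regularization costs and the changes in $\Phi_0$ are $o(\alpha)$. The two gains from the quadratic term sum to at least $-8K=-\alpha/L$, because their linear parts cancel.

A player's side bet increases by $\alpha/L$ when $\sigma=1$, the move is possible, and $|\theta-\theta'|\le L/2$. Otherwise it decreases by at most $\alpha/L$. Using Lemma A.6(ii),

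$$\mathrm{Gap}(\pi)\ge\frac{2\alpha}L\Big(1-\frac2{50}\Big)-\frac\alpha L-o(\alpha)>\frac\alpha{2L},$$

a contradiction. Since $1/(2L)\ge10^{-6}\min\{1,\lambda\}\ge10^{-6}\psi(\lambda)$, this proves the two-player claim.

For general $m$, use $\lfloor m/2\rfloor\ge m/3$ independent copies, adding a player with one action if needed. The sum of their potentials satisfies (1) with the same $\alpha$. If the total gap is at most $10^{-6}m\alpha\psi(\lambda)/3$, some copy has gap at most $\alpha/(2L)$. Testing the core marginals of each copy finds a solution. ∎

### A.7 Contextual and Offline Consequences

**Proof of Corollary 5.3.** For the upper bound, start at $\pi^{\rm ref}$. While some player has regret greater than $\alpha+\varepsilon/m$, let it best respond. Each step raises the potential by more than $\varepsilon/m$. Every policy used has regularization cost at most $1$ in each context, so all returns lie in $[-1,1]$. Changing one player at a time shows that the potential varies by at most $m(2+\alpha)$ over these profiles. The process stops within $m^2(2+\alpha)/\varepsilon$ steps.

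For the lower bound, choose a rational $\rho_0\in(0,1)$ with $\psi(\lambda/\rho_0)\ge1-\delta/2$. In a context of probability $\rho_0$, place a game from Theorem 5.1 with parameters $\lambda/\rho_0$ and $\delta/2$. Denote its bias by $\alpha'$ and its potential by $\Phi$. Give zero rewards in the second context.

The function $\rho_0\Phi$ minus all players' averaged regularization costs tracks the averaged returns with bias $\alpha=\rho_0\alpha'$. Moreover, $\eta\alpha=\lambda$. An averaged gap of at most $(1-\delta)m\alpha$ gives a gap in the first context of at most

$$(1-\delta)m\alpha'\le(1-\delta/2)\,m\alpha'\psi(\lambda/\rho_0).$$

Finding such a policy is PPAD-hard by Theorem 5.1. ∎

**Proof of Corollary 5.4.** Given a hard instance, generate the learner's samples from the explicit reward tables and run the learner. With probability at least $2/3$, its output decodes to a $3\varepsilon$-Nash equilibrium of the core game, and this can be checked in polynomial time. By Lemma A.3, this gives a randomized polynomial-time algorithm for a PPAD-hard problem. ∎
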